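\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\bt}{\mathbf t}
\newcommand{\bxi}{\boldsymbol\xi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Integrated Observations Identify Non-Reversible Jump-Diffusions at Every Sampling Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary jump-diffusion is observed only through its time integral, at a fixed and arbitrary sampling interval. We prove that these data determine its drift, its volatility and its whole state-dependent L\'evy kernel. Reversibility is not required. The jumps may have any activity index, provided that they take place in a bounded interval and their asymmetric part has finite variation. For direct observations of the process the same statement is false, so integration removes aliasing. The proof rests on the fact that a strong exponential tilt of the observed integral makes the spectrum of the generator real. We also prove a multivariate version. Finally, on a bounded state space we construct a uniformly consistent estimator for fixed sampling intervals and show that the minimax risk is logarithmic.
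\end{abstract}
\end{frontmatter}

\section{Introduction}

Many economic series are recorded as cumulated quantities: a log price cumulates returns, and quarterly output cumulates a rate of production. A flexible model for them is the integrated jump-diffusion
\begin{equation}\label{om}
\left\{\begin{array}{l}
dY_t=X_t\,dt,\qquad Y_0=0,\\
dX_t=\mu(X_{t-})dt+\sigma(X_{t-})dW_t+\int_{\mathscr E}c(X_{t-},z)\,r(dt,dz)+dK_t .
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion, $r$ is a compensated Poisson random measure, and the reflection term $K$ is present only if the state space has a boundary. The L\'evy kernel $N(x,dy)$ is the image of the intensity of $r$ under $z\mapsto c(x,z)$, restricted to $y\ne0$. One observes $Y_\Delta,\dots,Y_{n\Delta}$ and wants to learn the dynamics of $X$, in particular the drift $\mu$ and the conditional variance
\[
M(x)=\sigma^2(x)+\int y^2N(x,dy).
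\]

The nonparametric literature on (\ref{om}) replaces $X_{i\Delta}$ by the proxy $(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$. Without jumps, see Nicolau \cite{n}, Comte, Genon-Catalot and Rozenholc \cite{cgr} and Ji and Zhu \cite{jz}. With jumps, see Funke and Schmisser \cite{fs} and our starting point, Song, Chen and Wang \cite{scw}, who reduce the smoothing bias by local linear fitting and allow infinite activity. All these results need $\Delta\to0$, because the proxy has a bias that no bandwidth removes. For fixed $\Delta$ there are parametric methods, such as that of Ditlevsen and S{\o}rensen \cite{ds}. In \cite[Section 2]{scw}, nonparametric estimation directly from the observations of $Y$ is regarded as impossible in principle, their conditional law being unknown. We ask whether the bias of the proxy can be removed at all, that is, whether the law of the data determines the model.

There is good reason for doubt. Even when $X_{i\Delta}$ itself is observed, two generators whose eigenvalues differ by multiples of $2\pi i/\Delta$ can produce the same data. This is the aliasing problem of Phillips \cite{ph} and Hansen and Sargent \cite{hsa}. Hansen and Scheinkman \cite{hs} exclude it by reversibility, on which the low-frequency theory of Gobet, Hoffmann and Rei{\ss} \cite{ghr} and Nickl \cite{ni} also rests. Jumps generally destroy reversibility. Accordingly, the consistency theorem of Koskela, Span\`o and Jenkins \cite{ksj} separates two jump-diffusions only if their transition kernels at lag $\Delta$ differ. That aggregation may help was noticed for discrete-time autoregressions by Palm and Nijman \cite{pn}. Mlikota \cite{ml} recently conjectured that aggregated Gaussian autoregressions are identified under mild conditions, and proved special cases. We know of no nonparametric identification theorem for non-reversible processes observed through their integral.

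Our contribution has three parts. First, we prove that $\mu$, $\sigma^2$ and $N$ are identified for every $\Delta>0$ (Theorem \ref{t1}). This holds in a class where direct observations identify neither $\mu$ nor $M$ (Example 1). The idea is that the observations $X_{i\Delta}$ give access to one operator $e^{\Delta L}$, where $L$ is the generator, whereas the Laplace transform of the $Y_{i\Delta}$ involves $e^{\Delta(L-\xi x)}$ for every $\xi$. We show that for large $\xi$ the non-self-adjoint operator $L-\xi x$ has real spectrum and obeys the self-adjoint resolvent bound up to a factor $2$. Nothing is then left to alias.

Second, we prove identification in any dimension when the generator is a compact perturbation of a self-adjoint operator (Theorem \ref{t2}). Third, we give an estimator of $(\mu,M)$ that is uniformly consistent for fixed $\Delta$, and we bound the minimax risk between two powers of $\log n$ (Theorem \ref{t3}).

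Section 2 contains the assumptions and the theorems, and Section 3 two examples. The lemmas and proofs are in the Appendix.

\section{Identification and Large Sample Properties}

Put $a=\sigma^2/2$. The generator of $X$ is
\[
Lu(x)=a(x)u''(x)+\mu(x)u'(x)+\int\{u(x+y)-u(x)-yu'(x)\}N(x,dy).
\]
For $\bt=(t_1,\dots,t_k)\in(0,\infty)^k$ let $s_j=t_1+\dots+t_j$ and $s_0=0$, and define
\begin{equation}\label{F}
F(\bt;\bxi)=\E\exp\Big(-\sum_{j=1}^k\xi_j(Y_{s_j}-Y_{s_{j-1}})\Big).
\end{equation}
The law of the data determines $F$ when every $t_j$ is a multiple of $\Delta$. The law of $X$ corresponds to $F$ at all $\bt$.

\begin{ass}\label{a1}
One of the following holds.

(R) The state space is $[0,1]$, and $K=K^0-K^1$, where $K^j$ is continuous, nondecreasing and grows only when $X=j$.

(L) The state space is $\R$, $K=0$, and $x\mu(x)\le C_1-C_2x^2$ with $C_2>0$.

In both cases $\mu$ is measurable and locally bounded, and $\sigma$ is locally Lipschitz, bounded and bounded away from zero. The kernel $N$ charges only jumps that start and end in $[0,1]$.
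\end{ass}

\begin{remark}
Case (R) is the reflected setting of \cite{ghr}. By an affine change of variable, $[0,1]$ can be replaced by any compact interval. In case (L) this interval need not be known, since it can always be enlarged.
\end{remark}

\begin{ass}\label{a2}
$N=N_1+N_2$, with nonnegative kernels of the following types.

(i) (Finite variation) $\sup_x\int|y|N_1(x,dy)<\infty$, and $\sup_x\int_{|y|\le\delta}|y|N_1(x,dy)\to0$ as $\delta\to0$.

(ii) (Symmetric) For measurable $g\ge0$ with $g(0)=0$,
\[
\int g(y)N_2(x,dy)=\int\{g(\gamma(x,z))+g(-\gamma(x,z))\}\,\nu(dz).
\]
Here $\gamma(\cdot,z)$ vanishes outside $(0,1)$ and has Lipschitz constant $\zeta(z)\le1$, and $\int\zeta^2d\nu<\infty$.
\end{ass}

\begin{remark}
The kernel $N_1$ needs no density, no symmetry and no continuity in $x$. The condition on $\gamma$ is the usual Lipschitz condition for (\ref{om}), as in \cite[Assumption 1]{scw}. It allows every activity index up to and including $2$.
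\end{remark}

\begin{ass}\label{a3}
$X$ is a stationary weak solution of (\ref{om}). Its marginal law is denoted by $\varpi$.
\end{ass}

\begin{theorem}\label{t1}
Fix any $\Delta>0$, and let $X$ and $\widetilde X$ satisfy Assumptions \ref{a1}--\ref{a3}.

(i) If $(Y_{i\Delta})_{i\ge1}$ and $(\widetilde Y_{i\Delta})_{i\ge1}$ have the same law, then so do the processes $X$ and $\widetilde X$. Consequently
\[
\mu=\widetilde\mu,\qquad\sigma^2=\widetilde\sigma^2,\qquad N(x,\cdot)=\widetilde N(x,\cdot)
\]
almost everywhere for the common marginal law, which has full support.

(ii) The conclusion also holds if only the increment sequences of $(Y_{i\Delta}+\varepsilon_i)_{i\ge0}$ and $(\widetilde Y_{i\Delta}+\widetilde\varepsilon_i)_{i\ge0}$ have the same law. Here each error sequence is i.i.d.\ and independent of its process, and the two error laws are arbitrary.
\end{theorem}

\begin{remark}
Suppose that $X\ge0$ is a spot variance and one observes the returns $\int_{(i-1)\Delta}^{i\Delta}\sqrt{X_s}\,dW'_s$, with a Brownian motion $W'$ independent of $X$. Their joint characteristic function is the Laplace transform of the increments of $Y$. So Theorem \ref{t1} also identifies stochastic volatility models with jumps in the volatility.
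\end{remark}

\begin{theorem}\label{t2}
Consider the stationary c\`adl\`ag Markov processes on bounded subsets of $\R^d$ with the following property. For some finite absolutely continuous measure $m$, the marginal law has a density in $L^2(m)$, and the transition semigroup is strongly continuous on $L^2(m)$ with generator $S+B$, where $S$ is self-adjoint and $B$ is compact. For every $\Delta>0$, two such processes with the same law of $(\int_0^{i\Delta}X_sds)_{i\ge1}$ have the same law.
\end{theorem}

\begin{remark}
An example is a reversible, uniformly elliptic diffusion reflected in a smooth bounded domain, with added jumps from $x$ to $y$ at any bounded rate $k(x,y)\,dy$. The operator $B$ need not be small, and $m$ and $S$ need not be known.
\end{remark}

For estimation we work in case (R). Fix $\beta\in(0,1)$, a constant $C_0$ and a nondegenerate compact interval $I_0\subset(0,1)$. Let $\Theta$ be the class of models $\theta$ satisfying Assumptions \ref{a1}(R), \ref{a2}, \ref{a3} and the following bounds.

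\begin{ass}\label{a4}
The functions $\mu,\sigma^2,M$ and their Lipschitz constants are bounded by $C_0$, and $\sigma^2\ge1/C_0$. The quantities $\sup_x\int|y|^\beta N_1(x,dy)$, $\int\zeta^{2\beta}d\nu$ and $\sum_{i\ge1}\rho(i\Delta)$ are at most $C_0$, where $\rho$ is the $\rho$-mixing coefficient of $X$.
\end{ass}

Let $k_n=\lceil\log n\rceil$ and take $k=3$ in (\ref{F}). For $\bt\in\{\Delta,\dots,k_n\Delta\}^3$ set
\[
\widehat F_n(\bt;\bxi)=\frac1{n-3k_n+1}\sum_{i=0}^{n-3k_n}\exp\Big(-\sum_{j=1}^3\xi_j(Y_{i\Delta+s_j}-Y_{i\Delta+s_{j-1}})\Big).
\]
Let $\|\cdot\|_n$ be the supremum over these $\bt$ and over $\bxi\in[\xi_0,\xi_0+1]^3$, where $\xi_0$ is the constant of Lemma \ref{l3}. Choose measurably $\widehat\theta_n\in\Theta$ minimizing $\|\widehat F_n-F_\theta\|_n$ to within $1/n$. The estimator $(\widehat\mu_n,\widehat M_n)$ consists of the coefficients of $\widehat\theta_n$. The risk of an estimator is
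\[
r_n(\widehat\mu,\widehat M)=\sup_{\theta\in\Theta}\E_\theta\int_{I_0}\big\{(\widehat\mu-\mu)^2+(\widehat M-M)^2\big\}\,d\varpi .
\]

\begin{theorem}\label{t3}
Fix $\Delta>0$ and let $C_0$ be large enough. There are $c,C>0$ such that for large $n$
\[
c(\log n)^{-13}\le\inf_{\widehat\mu,\widehat M}r_n(\widehat\mu,\widehat M)\le r_n(\widehat\mu_n,\widehat M_n)\le C(\log n)^{-1/30},
\]
the infimum being over all estimators based on $Y_\Delta,\dots,Y_{n\Delta}$. Over estimators based on $X_0,X_\Delta,\dots,X_{n\Delta}$, the infimum is bounded away from zero.
\end{theorem}

\begin{remark}
Three questions remain open. The exponents in Theorem \ref{t3} do not match. Theorem \ref{t1} does not cover jumps whose asymmetric part has infinite variation. Nor does it cover jumps acting on the whole line, such as the additive L\'evy noise simulated in \cite{scw}.
\end{remark}

\section{Examples}

\textbf{Example 1 (Finite activity: direct observations fail).} Take case (R) and put $e_k(x)=\sqrt2\cos k\pi x$. For $j=0,1$, let $X^j$ move as a reflected Brownian motion with $\sigma^2=2$ and jump from $x$ to $y$ at the rate $k_j(x,y)\,dy$, where
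\[
k_j(x,y)=\lambda+3\pi^2e_2(x)e_2(y)+\frac{2\pi j}{\Delta}\{e_1(x)e_2(y)-e_2(x)e_1(y)\}.
\]
These rates are positive for $\lambda>6\pi^2+8\pi/\Delta$, and Lebesgue measure is invariant for both processes. The generators $L^0$ and $L^1$ agree on the eigenfunctions $1,e_3,e_4,\dots$. On the span of $e_1,e_2$,
\[
L^j=-(\pi^2+\lambda)\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{2\pi j}{\Delta}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Hence $e^{\Delta L^0}=e^{\Delta L^1}$, and $(X^0_{i\Delta})$ and $(X^1_{i\Delta})$ have the same law. This is the rotation device of \cite{ph}. Yet
\[
\mu_1(x)-\mu_0(x)=\frac{8\cos2\pi x}{\pi\Delta},\qquad M_1(0)-M_0(0)=\frac{10}{\pi\Delta}.
\]
Both models lie in $\Theta$ for large $C_0$, which proves the last assertion of Theorem \ref{t3}.

\medskip
\textbf{Example 2 (Infinite activity).} Let $c(x,z)=\eta(x)z$ for $|z|\le1$, where $\eta$ is $1$-Lipschitz and vanishes outside $(0,1)$. Let the L\'evy density be $f(z)=e^{-\lambda_\pm|z|}|z|^{-1-\alpha}$ for $\pm z\in(0,1]$, with $0\le\alpha<2$. This is the truncated CGMY family, and $\alpha=0$ gives Variance Gamma jumps. Take $\nu(dz)=\min\{f(z),f(-z)\}dz$ on $(0,1]$. The remaining density is $O(|z|^{-\alpha})$, so it has finite variation and Assumption \ref{a2} holds for every $\alpha<2$. State-dependent jumps of bounded intensity within $[0,1]$ may be added freely.

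\section{Appendix}

From now on $c$ and $C$ denote positive constants. Put
\[
b=\mu-\int yN_1(\cdot,dy),\qquad p(x)=\exp\int_0^x\frac ba,\qquad m=\frac pa .
\]
Then $L=L_0+B$, where $L_0u=au''+bu'=m^{-1}(pu')'$ and
\begin{align*}
Bu(x)&=\int\{u(x+y)-u(x)\}N_1(x,dy)+\int D_zu(x)\,\nu(dz),\\
D_zu(x)&=u(x+\gamma(x,z))+u(x-\gamma(x,z))-2u(x).
\end{align*}
The function $Bu$ vanishes outside $[0,1]$ and depends only on $u|_{[0,1]}$.

In case (R), let $J=[0,1]$ with Neumann conditions. In case (L), let $J=[-R,R]$, $R\ge2$, with Dirichlet conditions. The constants in the estimates of the lemmas do not depend on $R$. Let $\mathcal D$ consist of the functions in $W^{2,2}(J)$ satisfying the boundary conditions, and put
\[
H_\xi=-L+\xi x\quad\text{on }\mathcal D.
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(J,m\,dx)$, and $\|\cdot\|_0$ for $L^2((0,1),dx)$. An integral with no limits and no measure is over $(0,1)$ with respect to $dx$. For $\kappa\ge1$ and Lipschitz $w$ let
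\[
\cN(u)^2=\|u'\|_0^2+\kappa^2\|u\|_0^2,\qquad [w]=\|w\|_\infty+\|(1-x)w'\|_\infty .
\]

\subsection{Some Technical Lemmas with Proofs}

\begin{lemma}\label{l1}
The operator $B$ is $L_0$-bounded with relative bound zero. There is a function $\epsilon(\kappa)\to0$, $\kappa\to\infty$, such that for real $u,v\in W^{2,2}$ and Lipschitz $w$,
\begin{align}
\Big|\int vBu\Big|&\le\epsilon(\kappa)\,\cN(u)\,\big(\|v\|_0+\|(1-x)v'\|_0\big),\label{b1}\\
|\langle Bu,v\rangle-\langle u,Bv\rangle|&\le\epsilon(\kappa)\,\kappa^{-1}\cN(u)\,\cN(v),\label{b2}\\
\Big|\int wu'Bu\Big|&\le\epsilon(\kappa)\,[w]\,\cN(u)^2.\label{b3}
\end{align}
In (\ref{b1}) it suffices that $v\in W^{1,2}$.
\end{lemma}

\begin{proof}
Given $\eta>0$, choose $\eta'\le1/2$ with $\int_{\zeta\le\eta'}\zeta^2d\nu\le\eta$. Let $B_2=\int_{\zeta\le\eta'}D_z\,\nu(dz)$ and $B_1=B-B_2$. We have $|u(x+y)-u(x)|\le|y|\,\mathcal Mu'(x)$, where $\mathcal M$ is the uncentred maximal operator, which is bounded on $L^2$. Use this for the small jumps of $N_1$. The other jumps in $B_1$ have bounded intensity, and for them use $\sup_{[0,1]}u^2\le\|u\|_0^2+2\|u\|_0\|u'\|_0$. This gives
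\[
\|B_1u\|_0\le\eta\|u'\|_0+C_\eta\|u\|_0\le(\eta+C_\eta/\kappa)\,\cN(u).
\]
So $B_1$ satisfies (\ref{b1})--(\ref{b3}) with $C(\eta+C_\eta/\kappa)$ in place of $\epsilon(\kappa)$. For $\zeta=\zeta(z)\le1/2$, Taylor's formula gives $\|D_zu\|_0\le C\zeta^2\|u''\|_0$, and the relative bound follows. It remains to prove (\ref{b1})--(\ref{b3}) for one such $D_z$, with $C\zeta^2$ in place of $\epsilon(\kappa)$.

Write $\gamma=\gamma(\cdot,z)$, $\phi(x)=x+\gamma(x)$ and $\delta u=u\circ\phi-u$. The maps $x+s\gamma(x)$, $|s|\le1$, are homeomorphisms of $[0,1]$ with derivative in $[1/2,3/2]$. Also
\[
|\delta v(x)|\le|\gamma(x)|\int_0^1|v'(x+s\gamma(x))|\,ds,\qquad|\gamma(x)|\le\zeta(1-x)\le2\zeta(1-x-s\gamma(x)).
\]
Therefore
\begin{equation}\label{del}
\|\delta u/(1-x)\|_0\le C\zeta\|u'\|_0,\quad\|\delta v\|_0\le C\zeta\|(1-x)v'\|_0,\quad|\delta w|\le2\zeta[w].
\end{equation}
The maps $\phi^{-1}$ and $x-\gamma(x)$ differ by at most $\zeta^2$. Interpolating linearly between them shows that $D_zu$ differs in $\|\cdot\|_0$ by at most $C\zeta^2\|u'\|_0$ from
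\[
u\circ\phi+u\circ\phi^{-1}-2u=\delta u-(\delta u)\circ\phi^{-1}.
\]
By a change of variable, the integral of this function against $v$ is $-\int\delta u\,\delta v-\int\gamma'\,\delta u\,(v\circ\phi)$. Hence, for every $v\in L^2$,
\begin{equation}\label{ibp}
\int vD_zu=-\int\delta u\,\delta v+O\big(\zeta^2\|u'\|_0\|v\|_0\big).
\end{equation}
With (\ref{del}) this gives (\ref{b1}). Since $\delta(mv)=m\,\delta v+(\delta m)\,v\circ\phi$ and $m$ is Lipschitz on $[0,1]$,
\[
\langle D_zu,v\rangle=-\int m\,\delta u\,\delta v+O\big(\zeta^2\|u'\|_0\|v\|_0\big).
\]
The main term is symmetric, which gives (\ref{b2}). Finally, take $v=wu'$ in (\ref{ibp}). We have $\delta(wu')=w(\delta u)'+(\delta w-w\gamma')\,u'\circ\phi$, and $\delta u$ vanishes at $0$ and $1$. Thus
\[
\int wu'D_zu=\frac12\int w'(\delta u)^2+O\big(\zeta^2[w]\|u'\|_0^2\big),
\]
and (\ref{del}) gives (\ref{b3}).
\end{proof}

Since $L_0$ is self-adjoint on $\mathcal D$, the operator $-H_\xi$ has compact resolvent and generates an analytic semigroup. Moreover, for each $\xi$,
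\begin{equation}\label{gar}
\Re\langle H_\xi u,u\rangle\ge c\|u'\|^2-C_\xi\|u\|^2,\qquad u\in\mathcal D.
\end{equation}
Indeed, the jump term is controlled by (\ref{b1}) with a large fixed $\kappa$. In case (L), $(xp)'=(a+xb)m\le(C-cx^2)m$. Integrating against $|u|^2$ by parts gives $\|xu\|^2\le C(\|u\|^2+\|u'\|^2)$, which controls $\xi\langle xu,u\rangle$.

The next lemma bounds an approximate eigenfunction by its Cauchy data at $0$, uniformly in the spectral parameter. Its proof uses a multiplier identity of Rellich type.

\begin{lemma}\label{l2}
There is $C$ such that for all large $\xi$, all $E\in\R$ and all real $v\in\mathcal D$, with $\kappa^2=\max(E,\xi)$,
\[
\cN(v)^2\le C\big\{v'(0)^2+\kappa^2v(0)^2+\|(H_\xi-E)v\|^2\big\}.
\]
\end{lemma}

\begin{proof}
Let $\cR^2$ be the expression in braces, and put $\cN=\cN(v)$, $g=(H_\xi-E)v$ and $q=E-\xi x$. Then
\begin{equation}\label{ode}
av''+qv=-g-bv'-Bv.
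\end{equation}
Write $\mathrm{Err}$ for any quantity $C\cR^2+C\cN\cR+o(1)\cN^2$, where $o(1)\to0$ as $\xi\to\infty$ uniformly in $E$ and $v$. It suffices to show $\cN^2\le\mathrm{Err}$.

Fix $A\ge1$ with $Aa\ge2|a'|+4|b|$ on $[0,1]$. Let $w$ be smooth with $0\le w\le1$, $[w]\le C$ and $\varrho:=-w'\ge Aw$. Differentiating $w(av'^2+qv^2)$ and using (\ref{ode}) gives
\[
\int(\varrho a-wa'+2wb)v'^2+\int(\varrho q+\xi w)v^2=-\big[w(av'^2+qv^2)\big]_0^1-2\int wv'(g+Bv).
\]
If $w(1)q(1)\ge0$, then by (\ref{b3})
\begin{equation}\label{rel}
\frac12\int\varrho av'^2+\xi\int wv^2+\int\varrho qv^2\le\mathrm{Err}.
\end{equation}

\emph{Case $E\ge\xi$.} Take $w=e^{-Ax}$. On $[0,1]$ we have $q\ge0$, $\varrho\ge e^{-A}$ and $\varrho q+\xi w\ge e^{-A}E$. So the left side of (\ref{rel}) is at least $c\cN^2$.

\emph{Case $E<\xi$.} Now $\kappa^2=\xi$. Put $h=\xi^{-1/3}$ and $\ell=Th$, where $T\ge2$ will be fixed below and $\xi\ge T^3$. Take
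\[
w=e^{-Ax}\big(1-e^{-(1-x)/\ell}\big),\qquad\varrho=Aw+\ell^{-1}e^{-Ax}e^{-(1-x)/\ell}.
\]
Then $w(1)=0$ and, with constants independent of $T$,
\[
c\le\varrho\le C/\ell,\qquad(1-x)\varrho\le C,\qquad|\varrho'|\le C\varrho/\ell .
\]
Multiplying (\ref{ode}) by $\varrho v$ gives
\begin{equation}\label{vir}
\int\varrho qv^2=\int\varrho av'^2+\int(\varrho a)'vv'-[\varrho avv']_0^1-\int\varrho v(g+bv'+Bv).
\end{equation}
The first two terms on the right add up to at least $-C\ell^{-3}\|v\|_0^2$. The term at $0$ is $O(\cR^2)$. The last integral is bounded in modulus by $\mathrm{Err}$. This follows from (\ref{b1}), because $\|\varrho v\|_0\le C\xi^{-1/6}\cN$ and $\|(1-x)(\varrho v)'\|_0\le C\cN$.

For adjacent intervals $I_1,I_2$ of length $h$ we have
\begin{equation}\label{poi}
\int_{I_1}v^2\le2\int_{I_2}v^2+2h^2\int_{I_1\cup I_2}v'^2.
\end{equation}
The term at $1$ in (\ref{vir}) vanishes in case (R). In case (L) we have $Bv=0$ and $-q\ge\xi(x-1)$ on $(1,R)$. Integration by parts and (\ref{poi}) with $I_1=[1,1+h]$, $I_2=[1+h,1+2h]$ give
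\begin{align*}
-(pvv')(1)&=\int_1^R(pv'^2-qv^2m)-\int_1^Rgvm\\
&\ge ch^{-2}\int_1^Rv^2m-\int_1^Rgvm\ge-Ch^2\|g\|^2.
\end{align*}
Since $\varrho(1)\le C/h$, that term is at least $-C\cR^2$. Combining (\ref{rel}) and (\ref{vir}),
\[
P:=\frac12\int\varrho av'^2+\xi\int wv^2\le CT^{-3}\xi\|v\|_0^2+\mathrm{Err}.
\]
On the other hand, $w\ge c/T$ on $[0,1-h]$ and $\varrho\ge c/\ell$ on $[1-2h,1]$. By (\ref{poi}) with $I_1=[1-h,1]$,
\[
\xi\|v\|_0^2\le CT\xi\int wv^2+C\xi h^2\ell\int\varrho v'^2\le CTP .
\]
Also $\|v'\|_0^2\le CP$. Fixing $T$ large, we obtain $P\le\mathrm{Err}$ and then $\cN^2\le\mathrm{Err}$.
\end{proof}

\begin{lemma}\label{l3}
There is $\xi_0>0$ such that for all $\xi\ge\xi_0$, $\lambda\in\mathbb C$ and $u\in\mathcal D$,
\begin{equation}\label{res}
|\Im\lambda|\,\|u\|\le2\|(H_\xi-\lambda)u\|.
\end{equation}
In particular, the spectrum of $H_\xi$ is real.
\end{lemma}

\begin{proof}
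Write $\lambda=E+i\tau$, $\kappa^2=\max(E,\xi)$, $f=(H_\xi-\lambda)u$ and $G=\|f\|+|\tau|\|u\|$. After multiplying $u$ by a constant of modulus one, we may assume that $u'(0)^2+\kappa^2u(0)^2$ is real. Write $u=u_1+iu_2$ with real $u_j$. The vectors $U_j=(u_j'(0),\kappa u_j(0))$ are then orthogonal, so
\begin{equation}\label{wr}
|U_1||U_2|=|\det(U_1,U_2)|=\kappa\,\big|\Im\big(u'(0)\overline{u(0)}\big)\big|\le\kappa G\|u\|.
\end{equation}
The last inequality is trivial in case (R). In case (L) it follows by taking the imaginary part of $\int_{-R}^0f\bar um$, since $Bu=0$ there and $p(0)=1$.

We have $\|(H_\xi-E)u_j\|\le G$, so Lemma \ref{l2} gives
\begin{equation}\label{n1}
\cN(u_j)\le C(|U_j|+G).
\end{equation}
Let $\chi$ be a fixed Lipschitz cutoff, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1]$. On its support $\xi x-E\ge-2\kappa^2$. Integrating by parts in $\Re\langle f,\chi^2u\rangle$ and using (\ref{b1}), we get
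\begin{equation}\label{n2}
\cN(u_1)^2+\cN(u_2)^2\le C(\kappa^2\|u\|^2+G\|u\|).
\end{equation}
We claim that
\begin{equation}\label{n3}
\cN(u_1)\,\cN(u_2)\le C\kappa G\|u\|.
\end{equation}
If $G\ge\kappa\|u\|$, this follows from (\ref{n2}). Otherwise (\ref{n2}) gives $\cN(u_j)\le C\kappa\|u\|$ for both $j$. If some $|U_j|\le G$, use (\ref{n1}) for that $j$. If both exceed $G$, use (\ref{n1}) for both and then (\ref{wr}). This proves (\ref{n3}).

Now take the imaginary part of $\langle f,u\rangle$. By (\ref{b2}) and (\ref{n3}),
\[
|\tau|\|u\|^2\le\|f\|\|u\|+|\langle Bu_2,u_1\rangle-\langle u_2,Bu_1\rangle|\le\|f\|\|u\|+C\epsilon(\kappa)G\|u\|.
\]
Choose $\xi_0$ so large that $C\epsilon(\kappa)\le1/3$ whenever $\kappa^2\ge\xi_0$. Then (\ref{res}) follows.
\end{proof}

\begin{remark}
Heuristically, the tilt spreads the eigenvalues of $L_0$ apart, and a real perturbation smaller than the gaps cannot move them off the real axis. The latter principle is familiar for $\mathcal{PT}$-symmetric operators \cite{cgs}. The symmetric jumps can be much larger than the gaps, which is why we argue directly. Under Assumption \ref{a4}, the function $\epsilon(\kappa)$ and all constants above, including $\xi_0$, are uniform over $\Theta$.
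\end{remark}

Let $\tau_R$ be the exit time of $X$ from $(-R,R)$ in case (L), and $\tau_R=\infty$ in case (R). Let $F_R$ be the expectation (\ref{F}) restricted to the event $\{\tau_R>s_k\}$.

\begin{lemma}\label{l4}
(i) For real $\bxi$, $F_R(\bt;\bxi)=\int_Je^{-t_1H_{\xi_1}}\cdots e^{-t_kH_{\xi_k}}1\,d\varpi$.

(ii) The law $\varpi$ is absolutely continuous, and has full support and exponential moments of all orders. Moreover $\int_J|u|\,d\varpi\le C(\|u\|+\|u'\|)$.
\end{lemma}

\begin{proof}
(i) By the Tanaka and occupation time formulas, the expected occupation measure of $X$ up to $t\wedge\tau_R$ has a bounded density. In particular $\varpi$ is absolutely continuous. It\^o's formula holds for functions with absolutely continuous derivative \cite[Chapter IV, Theorem 71]{pr}. So $u(X_t)-\int_0^tLu(X_s)ds$, stopped at $\tau_R$, is a martingale for $u\in\mathcal D$.

Take $u=(\lambda+H_\xi)^{-1}f$, with $f\in C(J)$ and $\lambda$ large. On $\{\tau_R>s\}$ we obtain
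\[
u(X_s)=\E\Big[\int_0^\infty e^{-\lambda t-\xi(Y_{s+t}-Y_s)}f(X_{s+t})1_{\{\tau_R>s+t\}}dt\,\Big|\,\mathscr F_s\Big].
\]
By analyticity and (\ref{gar}), $t\mapsto e^{-tH_\xi}f$ is continuous from $(0,\infty)$ to $C(J)$, with norm $O(t^{-1/2})$ at $0$. Uniqueness of Laplace transforms and right continuity give
\[
\E\big[e^{-\xi(Y_{s+t}-Y_s)}f(X_{s+t})1_{\{\tau_R>s+t\}}\mid\mathscr F_s\big]=(e^{-tH_\xi}f)(X_s)1_{\{\tau_R>s\}}.
\]
Iterating proves (i).

(ii) In case (L), let $\varphi\in C_c^\infty(1,\infty)$ and $u(x)=\int_{-\infty}^x\varphi/p$. Then $Lu=\varphi'/m$, and stationarity gives $\int\varphi'm^{-1}d\varpi=0$. So $\varpi$ is a multiple of $m\,dx$ on $(1,\infty)$, and likewise on $(-\infty,0)$. Since $m\le Ce^{-cx^2}$, the exponential moments exist. The stated inequality follows from the Cauchy--Schwarz inequality outside $[0,1]$ and the Sobolev inequality inside.

Suppose that the support is not the whole state space. Up to reflection, it contains an interior point $x_0$ of the state space with $\varpi((x_0,x_0+3\eta))=0$ for some small $\eta>0$. Choose $u\ge0$ in $W^{2,\infty}$, equal to $(x-x_0+\delta)_+^2$ for $x\le x_0+\eta$ and to $0$ for $x\ge x_0+2\eta$. By convexity, $Lu\ge\sigma^2-C_\eta\delta>0$ on $(x_0-\delta,x_0]$ for small $\delta$. This interval has positive mass, and $Lu\ge0$ almost everywhere on the rest of the support. This contradicts $\int Lu\,d\varpi=0$.
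\end{proof}

\begin{lemma}\label{l5}
Let $\xi_1,\dots,\xi_k\ge\xi_0$. Then $F(\cdot;\bxi)$ extends holomorphically to $\{\Re t_j>0\text{ for all }j\}$. For each $t_0>0$ there is $C$ such that
\begin{equation}\label{type}
|F(\bt;\bxi)|\le C\exp\sum_j\big(C\Re t_j+|\Im t_j|/\Delta\big),\qquad\min_j\Re t_j\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the boundary of the half-strip $\{\Re\lambda\ge-C_\xi-1,\ |\Im\lambda|\le1/\Delta\}$. By (\ref{gar}) and (\ref{res}), the resolvent of $H_\xi$ is bounded on and outside $\Gamma$. Hence
\[
e^{-tH_\xi}=\frac1{2\pi i}\int_\Gamma e^{-t\lambda}(\lambda-H_\xi)^{-1}d\lambda,
\]
and the right side is holomorphic for $\Re t>0$. For $\Re t\ge t_0$ this formula bounds the norms of $e^{-tH_\xi}$ and $H_\xi e^{-tH_\xi}$ by $Ce^{C\Re t+|\Im t|/\Delta}$. By (\ref{gar}), the same bound holds for the map $u\mapsto(e^{-tH_\xi}u)'$. Lemma \ref{l4} now proves the assertion for $F_R$, uniformly in $R$. For real $\bt$, $F_R$ increases to $F$ as $R\to\infty$, and Vitali's theorem finishes the proof.
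\end{proof}

\subsection{The proof of Theorem \ref{t1}}

We use Carlson's theorem \cite[Section 9.2]{bo} in the following form. Let $g$ be holomorphic near $\{\Re t\ge\Delta\}$ and bounded there by $Ce^{C\Re t+\alpha|\Im t|}$, with $\alpha<\pi/\Delta$. If $g$ vanishes at $\Delta,2\Delta,\dots$, then $g=0$.

(i) Let all $\xi_j$ exceed the thresholds of both models. The function $F-\widetilde F$ vanishes on $\{\Delta,2\Delta,\dots\}^k$ and satisfies (\ref{type}). Applying Carlson's theorem to one variable at a time, we get $F=\widetilde F$ for all $\bt\in(0,\infty)^k$.

For fixed $\bt$, two Laplace transforms thus agree on an open set of $\bxi$. So $Y$ and $\widetilde Y$ have the same finite-dimensional laws, and so do their right derivatives $X$ and $\widetilde X$. The law of $X$ determines its semimartingale characteristics
\[
\int_0^t\mu(X_s)ds+K_t,\qquad\int_0^t\sigma^2(X_s)ds,\qquad N(X_{t-},dy)\,dt.
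\]
The measure $dK$ is singular with respect to $dt$, because $\varpi$ has no atoms. Hence the coefficients agree $\varpi$-almost everywhere.

(ii) For $\bt$ on the lattice and imaginary $\bxi$, the errors multiply $F(\bt;\bxi)$ by a factor that does not depend on $\bt$ and is nonzero near $\bxi=0$. With $\bt_0=(\Delta,\dots,\Delta)$, it follows that
\[
F(\bt;\bxi)\widetilde F(\bt_0;\bxi)=\widetilde F(\bt;\bxi)F(\bt_0;\bxi)
\]
for small imaginary $\bxi$. Both sides are entire in $\bxi$ by Lemma \ref{l4}(ii), so the identity holds for all $\bxi$. For large real $\xi_j$, Carlson's theorem extends it to all $\bt$. Letting $\bt\to0$ gives $F(\bt_0;\bxi)=\widetilde F(\bt_0;\bxi)>0$. Thus $F=\widetilde F$, and we conclude as in (i). \qed

\subsection{The proof of Theorem \ref{t2}}

For $\xi\in\R^d$ put $A_\xi=-S+\xi\cdot x$ and $H_\xi=A_\xi-B$. We claim that for each $f\in L^2(m)$,
\begin{equation}\label{str}
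\sup_{|\Im\lambda|\ge1/\Delta}\|(A_\xi-\lambda)^{-1}f\|\to0\qquad(|\xi|\to\infty).
\end{equation}
It suffices to consider sequences with $\xi/|\xi|\to e$. Then $A_\xi/|\xi|$ converges pointwise on the domain of $S$ to the bounded operator $e\cdot x$, and hence in the strong resolvent sense. So the spectral measure of $f$ for $A_\xi/|\xi|$ converges weakly to the image of $|f|^2m$ under $e\cdot x$. This limit has no atoms, so the distribution functions converge uniformly.

Consequently, for each $T$, the largest mass that the spectral measure of $f$ for $A_\xi$ gives to an interval of length $2T$ tends to zero. The squared norm in (\ref{str}) is at most $\Delta^2$ times this mass plus $\|f\|^2/T^2$. This proves (\ref{str}).

Approximating $B$ by operators of finite rank, we get $\|(A_\xi-\lambda)^{-1}B\|\le1/2$ for all large $|\xi|$ and all $|\Im\lambda|\ge1/\Delta$. So $\|(H_\xi-\lambda)^{-1}\|\le2/|\Im\lambda|$ there. Also $\Re H_\xi$ is bounded below, because $S$ generates a semigroup. The formula of Lemma \ref{l4}(i) holds for $F$ by the Feynman--Kac formula for bounded potentials, and $u\mapsto\int u\,d\varpi$ is bounded on $L^2(m)$. The contour integral of Lemma \ref{l5} therefore gives (\ref{type}) whenever all $|\xi_j|$ are large. Equality of the laws follows as in Theorem \ref{t1}(i). \qed

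\subsection{The proof of Theorem \ref{t3}}

By rescaling time and changing $C_0$, we may take $\Delta=1$.

\medskip
\noindent\textbf{Upper bound.} By the mixing condition, $\operatorname{Var}\widehat F_n(\bt;\bxi)\le Ck_n/n$. Both $\widehat F_n$ and $F$ are $Ck_n$-Lipschitz in $\bxi$. Using a grid of mesh $n^{-1/8}$, we get $\E\|\widehat F_n-F_\theta\|_n\le Cn^{-1/10}$. So $\|F_{\widehat\theta_n}-F_\theta\|_n\le n^{-1/20}$ outside an event of probability at most $Cn^{-1/20}$. As the loss is bounded, it suffices to prove for any two models in $\Theta$ that
\begin{equation}\label{stab}
\|F-\widetilde F\|_n\le n^{-1/20}\ \Longrightarrow\ \int_{I_0}\{(\mu-\widetilde\mu)^2+(M-\widetilde M)^2\}d\varpi\le C(\log n)^{-1/30}.
\end{equation}

\emph{Step 1: spectral expansion.} Let $H=H_\xi$ with $\xi\in[\xi_0,\xi_0+1]$, and let $E_1<E_2<\cdots$ be its distinct eigenvalues. They are nonnegative, since the Feynman--Kac formula gives $\int|e^{-tH}u|d\varpi\le\int|u|d\varpi$. By (\ref{res}), the poles of the resolvent are simple and the spectral projections satisfy $\|P_j\|\le2$.

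Compute the trace of $H$ on the span of eigenvectors for $E_1,\dots,E_j$ in an orthonormal basis. By (\ref{gar}) and Ky Fan's inequality it is at least $cj^3-Cj$, so $E_j\ge cj^2-C$. For $s>0$ the function
\[
\Phi(\lambda)=(\lambda-H)^{-1}\Big(e^{-sH}-\sum_je^{-sE_j}P_j\Big)
\]
is therefore well defined and entire, and $\|\Phi(\lambda)\|\le C/|\Im\lambda|$. On the circle $|\lambda|=r$ we have $|\lambda^2-r^2|=2r|\Im\lambda|$, so $\|(\lambda^2-r^2)\Phi(\lambda)\|\le2Cr$ inside it. Letting $r\to\infty$ gives $\Phi=0$, that is,
\[
e^{-sH}=\sum_je^{-sE_j}P_j.
\]
By (\ref{gar}) and the Sobolev inequality, $\|P_ju\|_\infty\le C(1+E_j)^{1/2}\|u\|$.

\emph{Step 2: fractional times.} Let $\Lambda=c_1(\log n)^{2/3}$ and $t=\Lambda^{-1/2}$. Let $y_1,\dots,y_l$ be the numbers $e^{-E}$, where $E\le\Lambda$ runs through the eigenvalues of $H$ and of $\widetilde H$. Then $l\le C\sqrt\Lambda\le k_n$. For $s\in[t,1)$ define
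\[
Q(y)=\frac{\sin\pi s}{\pi}\int_0^\infty\frac y{y+r}\Big(1-\prod_{j=1}^l\frac{y_j-y}{y_j+r}\Big)r^{s-1}dr .
\]
Without the product term, the right side equals $y^s$. So $Q(y_j)=y_j^s$, and $0\le Q(y)\le y^s$ for $0\le y\le e^{-\Lambda}$. By telescoping, the factor multiplying $r^{s-1}$ equals
\[
\sum_j\frac y{y_j+r}\prod_{i<j}\frac{y_i-y}{y_i+r}.
\]
Hence $Q$ is a polynomial of degree at most $l$ with $Q(0)=0$, and the sum of the moduli of its coefficients is at most $l(2e^\Lambda)^l\le e^{C\Lambda^{3/2}}$.

By Step 1, the operators $e^{-sH}$ and $Q(e^{-H})$ have norm at most $C/t$ on $C[0,1]$, and they differ by at most $Ct^{-1}e^{-t\Lambda/2}$. The same holds for $\widetilde H$, with the same $Q$. Make this replacement in each of the three factors in Lemma \ref{l4}(i). For $\bt\in[t,1)^3$, $\bxi\in[\xi_0,\xi_0+1]^3$, small $c_1$ and large $n$, we obtain
\begin{equation}\label{frac}
|F-\widetilde F|(\bt;\bxi)\le e^{3C\Lambda^{3/2}}n^{-1/20}+Ct^{-3}e^{-1/(2t)}\le e^{-1/(3t)}.
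\end{equation}

\emph{Step 3: removing the tilt.} Take $\bt=(t,\tau,t)$ with $\tau=t^{2/5}$. The entire function $\bxi\mapsto(F-\widetilde F)(\bt;\bxi)$ is bounded by $e^{C/\sqrt t}$ on the polydisc with radii $2t^{-3/2}$, $2\xi_0+4$ and $2t^{-3/2}$. In a disc of large radius $r$, the segment $[\xi_0,\xi_0+1]$ has harmonic measure at least $c/\log r$ from every point of modulus at most $r/2$. Apply the two-constants theorem to (\ref{frac}) in each variable. For real $|\omega_1|,|\omega_2|\le t^{-1/2}$ this gives
\[
|F-\widetilde F|\big(\bt;(i\omega_1/t,0,i\omega_2/t)\big)\le\exp\Big(\frac C{\sqrt t}-\frac c{t\log^2t}\Big)\le Ct^2.
\]
This compares the joint characteristic functions of the averages of $X$ over $[0,t]$ and $[t+\tau,2t+\tau]$.

It\^o's formula gives $\E(X_s-X_0)^2\le Cs$, because the reflection term is nonpositive. So these averages are within $C\sqrt t$ of $X_t$ and $X_{t+\tau}$ in $L^1$. By Jackson's theorem, a function of bounded Lipschitz norm on $[0,1]$ is within $C\sqrt t$ of a $2\pi$-periodic trigonometric polynomial of degree at most $t^{-1/2}$ with bounded coefficients. For two such functions $f,g$, therefore,
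\begin{equation}\label{two}
|\E f(X_0)g(X_\tau)-\E f(\widetilde X_0)g(\widetilde X_\tau)|\le C\sqrt t.
\end{equation}

\emph{Step 4: the coefficients.} Let $g(x)=x$ or $x^2$, so that $Lg=\mu$ or $M+2x\mu$. Put $\delta=t^{1/10}$. Modify $g$ within distance $\delta$ of the endpoints to obtain $g_\delta\in C^2\cap\mathcal D$ with $|g_\delta-g|\le C\delta$, $|g_\delta'|\le C$ and $|g_\delta''|\le C/\delta$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge1_{I_0}$, and put $f=\chi\,(Lg-\widetilde Lg)$, which has bounded Lipschitz norm.

We have $|Lg_\delta|\le C/\delta$ everywhere, and $|Lg_\delta-Lg|\le C\delta$ on the support of $\chi$. Dynkin's formula and the bound $\E|f(X_s)-f(X_0)|\le C\sqrt s$ give
\[
\tau^{-1}\E f(X_0)\{g_\delta(X_\tau)-g_\delta(X_0)\}=\int fLg\,d\varpi+O(\sqrt\tau/\delta+\delta),
\]
and likewise for $\widetilde X$. Subtract the two identities and use (\ref{two}), which also compares $\varpi$ with $\widetilde\varpi$. We get
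\[
\int\chi\,(Lg-\widetilde Lg)^2d\varpi\le C\big(\sqrt t/\tau+\sqrt\tau/\delta+\delta\big)\le Ct^{1/10}.
\]
Since $t\asymp(\log n)^{-1/3}$, this proves (\ref{stab}).

\medskip
\noindent\textbf{Lower bound.} We adapt the entropy argument of Mandache \cite{ma}. Consider the reflected diffusions $Lu=(au')'$ with $1\le a\le2$. They have $\mu=a'$, uniform marginal law and $\rho(s)\le e^{-\pi^2s}$. In this part, norms refer to Lebesgue measure. For real $\omega$ put $T(\omega)=e^{L+i\omega x}$.

\emph{Step 1: decay in $\omega$.} Let $u\in\mathcal D$ with $\|u\|=1$, and let $x_0\in\R$. Put $f=-Lu-i\omega(x-x_0)u$ and $d=\|(x-x_0)u\|$. Pairing $f$ with $u$ and with $(x-x_0)u$ gives
\[
\|u'\|^2\le\|f\|,\qquad|\omega|d^2\le\|f\|d+2\|u'\|.
\]
Since $\|u\|_\infty^2\le1+2\|u'\|$, we also have $d\ge c/(1+\|u'\|)$. Hence $|\omega|\le C(1+\|f\|)^{3/2}$. Wei \cite[Theorem 1.3]{we} proved that an m-accretive operator $A$ on a Hilbert space satisfies $\|e^{-sA}\|\le e^{\pi/2-s\Psi}$, where $\Psi=\inf\{\|(A-iy)u\|:y\in\R,\ \|u\|=1\}$. So $\|e^{(L+i\omega x)/2}\|\le Ce^{-c|\omega|^{2/3}}$. The operator $e^{(L+i\omega x)/2}$ is dominated by $e^{L/2}$, which is bounded from $L^1$ to $L^2$. Therefore
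\[
\|T(\omega)\|_{L^1\to L^2}\le Ce^{-c|\omega|^{2/3}}.
\]

Thus $\cK(z)=\sum_{j\in\mathbb Z}T(2\pi j)e^{-2\pi ijz}$, $z\in[0,1]$, is self-adjoint and uniformly bounded from $L^1$ to $L^2$. By Fourier inversion, $\cK(z)f(x)\,dz=\E_x[f(X_1);Y_1\in dz]$. So $\cK(z)$ preserves positivity, and the increments of $Y$ have the joint density $\langle1,\cK(z_1)\cdots\cK(z_n)1\rangle$. In particular, for every $j$,
\begin{equation}\label{pos}
\int_{[0,1]^j}\|\cK(z_1)\cdots\cK(z_j)1\|\,dz\le C\int_{[0,1]^j}\|\cK(z_2)\cdots\cK(z_j)1\|_{L^1}dz=C.
\end{equation}

\emph{Step 2: counting.} Truncating the series for $\cK$ at $|j|\le J_n=C(\log n)^{3/2}$ makes an error of at most $n^{-3}$. The generator of $T(\omega)$ has real part $L$, whose eigenvalues are at most $-\pi^2i^2$, $i\ge0$. Passing to the $l$th exterior power, the product of the first $l$ singular values of $T(\omega)$ is at most $\exp(-\pi^2\sum_{i<l}i^2)$. So $T(2\pi j)$ is within $n^{-3}$ of a contraction $T_j$ of rank at most $C\sqrt{\log n}$.

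The constant $1$ and the ranges of $T_j$ and $T_j^*$, $|j|\le J_n$, span a space of dimension at most $r=\lceil C(\log n)^2\rceil$. Choose a unitary map $L^2\to\ell^2$ sending this space into $\mathbb C^r$ and $1$ to the first basis vector. The $T_j$ become $r\times r$ matrices. Round their entries to precision $n^{-3}$. The number of possible outcomes, over all $a$, is at most
\[
\exp(CJ_nr^2\log n)\le\exp\big(C(\log n)^{13/2}\big).
\]
If $a$ and $\widetilde a$ have the same outcome, there is a unitary $U$ on $L^2$ with $U1=1$ and $\sup_z\|\cK(z)-U^*\widetilde\cK(z)U\|\le n^{-2}$. Telescoping the two joint densities and using (\ref{pos}), we see that their $L^1$ distance is at most $C/n$.

\emph{Step 3: packing.} Fix a small nonzero $\psi\ge0$ in $C_c^\infty(0,1)$. Consider
\[
a(x)=1+k^{-2}\sum_j\eta_j\psi(kx-j),\qquad\eta_j\in\{0,1\},
\]
where $j$ runs over the cells $[j/k,(j+1)/k]\subset I_0$. These models belong to $\Theta$. By the Varshamov--Gilbert bound, at least $e^{ck}$ of them satisfy $\int_{I_0}(a'-\widetilde a')^2\ge ck^{-2}$ pairwise. Take $k=\lceil C'(\log n)^{13/2}\rceil$ with $C'$ large. By Step 2, two of them give laws of the data within total variation distance $C/n$. Le Cam's two-point inequality then bounds the minimax risk below by $ck^{-2}\asymp(\log n)^{-13}$. \qed

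\begin{thebibliography}{99}
\bibitem{bo} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{cgs} E. Caliceti, S. Graffi, J. Sj\"ostrand, Spectra of PT-symmetric operators and perturbation theory, \emph{J. Phys. A} 38 (2005).
\bibitem{cgr} F. Comte, V. Genon-Catalot, Y. Rozenholc, Nonparametric adaptive estimation for integrated diffusions, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{ds} S. Ditlevsen, M. S{\o}rensen, Inference for observations of integrated diffusion processes, \emph{Scand. J. Statist.} 31 (2004).
\bibitem{fs} B. Funke, \'E. Schmisser, Adaptive nonparametric drift estimation of an integrated jump diffusion process, \emph{ESAIM Probab. Stat.} 22 (2018).
\bibitem{ghr} E. Gobet, M. Hoffmann, M. Rei{\ss}, Nonparametric estimation of scalar diffusions based on low frequency data, \emph{Ann. Statist.} 32 (2004).
\bibitem{hsa} L.~P. Hansen, T.~J. Sargent, The dimensionality of the aliasing problem in models with rational spectral densities, \emph{Econometrica} 51 (1983).
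\bibitem{hs} L.~P. Hansen, J.~A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, \emph{Econometrica} 63 (1995).
\bibitem{jz} S. Ji, L. Zhu, Uniform convergence rate of the nonparametric estimator for integrated diffusion processes, arXiv:2410.05822.
\bibitem{ksj} J. Koskela, D. Span\`o, P.~A. Jenkins, Consistency of Bayesian nonparametric inference for discretely observed jump diffusions, arXiv:1506.04709.
\bibitem{ma} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, \emph{Inverse Problems} 17 (2001).
\bibitem{ml} M. Mlikota, Parameter identification and inference in discretely sampled or temporally aggregated autoregressions, arXiv:2608.13224.
\bibitem{ni} R. Nickl, Consistent inference for diffusions from low frequency measurements, arXiv:2210.13008.
\bibitem{n} J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, \emph{Econometric Theory} 23 (2007).
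\bibitem{pn} F.~C. Palm, T.~E. Nijman, Missing observations in the dynamic regression model, \emph{Econometrica} 52 (1984).
\bibitem{ph} P.~C.~B. Phillips, The problem of identification in finite parameter continuous time models, \emph{J. Econometrics} 1 (1973).
\bibitem{pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.
\bibitem{scw} Y. Song, Y. Chen, Z. Wang, Bias correction estimation for continuous-time asset return model with jumps, arXiv:1802.04925.
\bibitem{we} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, \emph{Sci. China Math.} 64 (2021).
\end{thebibliography}
\end{document}
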